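\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{corollary}{COROLLARY}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fin}{\ \rule{2mm}{2mm}}
\begin{document}

\title{Speed limits for the heat equation under \\ multiplicative controls with small mobile support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation in a smooth bounded domain of $\R^d$, governed by a multiplicative control of arbitrary size. The control is supported in a ball of small radius $\rho$ that moves with speed at most $c$. Let $\beta=c\rho^{d-1}$. For $d\geq3$ and every speed, we prove that the best decay rate which can be imposed on nonnegative solutions exceeds the free rate by an amount comparable to $\rho^{d-2}+\beta+\beta^2$. For $d=2$ and $c\geq\rho^{-3}\log^2(1/\rho)$, it is comparable to $\beta^2/\log^2(1/\rho)$. For $d\geq3$ and $\beta$ large (depending on the data), any nonzero nonnegative state can be steered exactly to any positive free trajectory in time $O(1/\beta)$. This order is optimal for small $\rho$, unless the initial state lies below that of the target trajectory.
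\end{abstract}

{\bf AMS(MOS) subject classifications.} 35K05, 35K57, 93B05, 93C20.

\section{Problem setting}

In this paper we ask how much a small actuator can do to a diffusion process when it has to travel at a finite speed. Let $\Omega\subset\R^d$, $d\geq2$, be a bounded connected open set with $C^\infty$ boundary, and let $Q_T=\Omega\times(0,T)$. We deal with the Dirichlet problems
$$ y_t=\Delta y+u\,\chi_{\omega(t)}\ \mbox{ in }Q_T,\qquad y=0\ \mbox{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0, \eqno(S1)$$
$$ y_t=\Delta y+v\,y\,\chi_{\omega(t)}\ \mbox{ in }Q_T,\qquad y=0\ \mbox{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \eqno(S2)$$
Unless otherwise stated, $y_0$ belongs to the cone $L^2_+(\Omega)$ of nonnegative square integrable functions. The controls satisfy $u\in L^2(Q_T)$ and $v\in L^\infty(Q_T)$ for each finite $T$, with no restriction on sign or size. Their support is
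\[ \omega(t)=\Omega\cap B(r(t),\rho),\qquad |r(t)-r(t')|\leq c\,|t-t'|. \]
The radius $\rho\in(0,1/4]$ and the speed limit $c\geq0$ are given. The path $r$, with values in $\R^d$, is chosen by the controller, and we call it {\em admissible} when it obeys the speed limit. A solution of $(S2)$ is a nonnegative solution of $(S1)$ with $u=vy$. All our negative results hold for arbitrary nonnegative solutions of $(S1)$.

We measure the power of the actuator by two numbers. The {\em optimal decay rate} $\Lambda(\rho,c)$ is the supremum of those $\lambda$ such that, for every $y_0\in L^2_+(\Omega)$, some admissible $r$ and some $v$ give $\|y(t)\|_2=O(e^{-\lambda t})$ in $(S2)$. Given a free trajectory $\bar y(t)=e^{t\Delta}\bar y_0$, the {\em waiting time} $T_{\min}$ is the infimum of those $T$ for which some admissible $r$ and some $v$ give $y(T)=\bar y(T)$ in $(S2)$.

Our starting point is the work of Fern\'andez and Khapalov \cite{FK}. For $d=1$ they showed that a static support does not give approximate controllability in $L^2_+$, whereas a support that jumps finitely many times does. Liu \cite{Liu} studies one-dimensional quasilinear equations, again with jumps. Thus the cases treated there are $c=0$ and, in effect, $c=\infty$. We borrow from \cite{FK} the passage from $(S1)$ to $(S2)$ through $v=u/y$. For multiplicative controllability in general, see \cite{Kh}, and \cite{DPU} for more recent results.

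For static supports, the positive waiting time caused by a sign constraint was studied by Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} and by Pighin and Zuazua \cite{PZ}. It is classical that a small static hole shifts the first eigenvalue in proportion to its capacity \cite{Oz}. For moving holes, Tzou and Kolokolnikov \cite{TK} used asymptotic expansions to optimize the mean capture time over circular paths in a disk. Bressan, Chiri and Salehi \cite{BCS} study eradication in a model of moving sets, where the area cleaned per unit time competes with the perimeter. We know of no earlier sharp estimates for $\Lambda$ or $T_{\min}$ over all paths of bounded speed in dimension $d\geq2$.

\section{Main results}

Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$, let $\varphi_1>0$ be its eigenfunction with $\|\varphi_1\|_2=1$, and let $d\nu=\varphi_1^2dx$. We put
\[ \beta=c\rho^{d-1},\qquad \Gamma=\rho^{d-2}+\beta+\beta^2,\qquad
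\ell=\begin{cases}1,&d\geq3,\\ \log(1/\rho),&d=2.\end{cases} \]
Up to a constant, $\beta$ is the volume that the ball can sweep per unit time. The letters $C$ and $\kappa$ denote positive constants that depend only on $\Omega$, unless otherwise indicated, and may change from line to line.

The first result is an obstruction valid for every path.

\begin{theorem}[{\bf Lack of controllability at finite speed}]\label{T1}
Let $d\geq2$ and $0<\alpha\leq1/4$. There are $\rho_\alpha,C_\alpha>0$, depending only on $\Omega$ and $\alpha$, with the following property. If $\rho\leq\rho_\alpha$, $\theta>0$ and $\nu(\{y_0\geq\theta\varphi_1\})\geq3\alpha$, then every nonnegative solution of $(S1)$, along any admissible path, satisfies
\[ \int_\Omega y(t)\varphi_1\,dx\geq\alpha\,\theta\,e^{-(\lambda_1+C_\alpha\Gamma)t},\qquad t\geq0. \]
\end{theorem}

Every nonzero $y_0\in L^2_+(\Omega)$ satisfies the hypothesis for some $\alpha$ and $\theta$. So, if $\rho$ is small depending on $y_0$, the reachable set is not dense in $L^2_+(\Omega)$ at any finite time and speed. The next theorem shows that the exponent has the right order for $d\geq3$, and that the plane is different.

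\begin{theorem}[{\bf Optimal decay rate}]\label{T2}
There are $\rho_0,\kappa,C>0$, depending only on $\Omega$, such that the following holds for $\rho\leq\rho_0$.
\begin{itemize}
\item[i)] If $d\geq3$, then for every $c\geq0$
\[ \kappa\,(\rho^{d-2}+\beta+\beta^2)\leq\Lambda(\rho,c)-\lambda_1\leq C\,(\rho^{d-2}+\beta+\beta^2). \]
\item[ii)] If $d=2$ and $\beta\geq\rho^{-2}\ell^2$, then
\[ \kappa\,\frac{\beta^2}{\log^2(1/\rho)}\leq\Lambda(\rho,c)-\lambda_1\leq C\,\frac{\beta^2}{\log^2(1/\rho)}. \]
The lower bound only requires $\beta\geq C\ell^3$.
\end{itemize}
The lower bounds are achieved by a periodic path and a negative constant control, both independent of $y_0$.
\end{theorem}

The term $\rho^{d-2}$ is the capacity of the ball, and $\beta$ is the rate to be expected from sweeping a well mixed medium. The term $\beta^2$ comes from the order of the visits. Our path runs through a dyadic hierarchy of cubes, like Lebesgue's space-filling curve, but the cubes overlap at every scale.

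\begin{theorem}[{\bf Exact controllability and waiting time}]\label{T3}
There are $\rho_0,K>0$, depending only on $\Omega$, such that for all nonzero $y_0,\bar y_0\in L^2_+(\Omega)$ the following holds.
\begin{itemize}
\item[i)] If $\rho\leq\rho_0$ and $\beta\geq\beta_0\ell^3$, then $(S2)$ can be steered exactly to $\bar y(T)$ at every time $T\geq K\ell^2/\beta$.
\item[ii)] If $y_0>\bar y_0$ on a set of positive measure and $\rho\leq\rho_1$, then $T_{\min}\geq\kappa_1/(1+\beta)$.
\end{itemize}
Here $\beta_0,\rho_1,\kappa_1>0$ depend on $\Omega$, $y_0$ and $\bar y_0$, but not on $\rho$ or $c$.
\end{theorem}

For $d\geq3$, under the hypotheses of both parts, $T_{\min}$ is therefore comparable to $1/(c\rho^{d-1})$. Part i) also restores the controllability property of \cite{FK} in the limit $c\to\infty$. Indeed, given a nonzero $y_d\in L^2_+(\Omega)$ and $0<\epsilon<T$, a fast enough actuator can wait until $T-\epsilon$ and then reach $e^{\epsilon\Delta}y_d$ at time $T$. For $d=2$ we do not determine $\Lambda$ at intermediate speeds, and our two bounds for $T_{\min}$ differ by the factor $\ell^2$.

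\begin{corollary}[{\bf Critical speed for eradication}]\label{C1}
Let $d\geq3$ and $\rho\leq\rho_0$. Consider $y_t=\Delta y+ay-y^2+vy\chi_{\omega(t)}$ with Dirichlet conditions and a bounded, a.e.\ positive initial state. If $a-\lambda_1<\kappa\Gamma$, some admissible path and control make $\|y(t)\|_2$ decay exponentially. If $a-\lambda_1\geq C\Gamma$, then $\inf_{t\geq0}\|y(t)\|_2>0$ for every admissible path and every control.
\end{corollary}

In particular, for large $a$ the critical speed is comparable to $\sqrt a\,\rho^{1-d}$.

We denote by $D(x,s)=x+[-s,s]^d$ the cube of center $x$ and half-side $s$. We fix $x_0\in\Omega$ and $s_*\leq1/2$ with $D_*=D(x_0,s_*)\subset\Omega$. Besides the maximum principle and standard parabolic regularity, we need the following three facts.

\begin{theorem}[{\bf Known estimates}]\label{T4}\mbox{}
\begin{itemize}
\item[i)] {\rm (Li and Yau \cite{LY}.)} If $y\geq0$ solves the heat equation in $B(x,R)\times(t-\tau,t]$ and $y(x,t)>0$, then $S=-\log y$ satisfies $S_t+\frac12|\nabla S|^2\leq C(\tau^{-1}+R^{-2})$ at $(x,t)$.
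\item[ii)] {\rm (A weak form of the bounds in \cite{Zh,So}.)} For $0<t\leq1$, the Dirichlet heat kernel of $\Omega$ at $(t,x,x')$ is at least $\kappa\varphi_1(x)\varphi_1(x')e^{-C/t}$.
\item[iii)] {\rm (Laurent and L\'eautaud \cite[Theorem 1.15]{LL}.)} Let $\Pi_\mu$ be the spectral projector of $-\Delta$ on the eigenvalues not exceeding $\mu^2$. If $\mu\geq1$, $0<s\leq s_*$ and $\phi=\Pi_\mu\phi$, then $\|\phi\|_2\leq s^{-C\mu}\|\phi\|_{L^2(D(x_0,s))}$.
\end{itemize}
\end{theorem}

\section{Proof of Theorems \ref{T1} and \ref{T3}-ii).}

Let $\sigma=\rho^{d-2}+\beta$, so that $\sigma\leq\Gamma$ and $\sigma^2\leq2\Gamma$. The operator $Lf=\varphi_1^{-2}\,{\rm div}(\varphi_1^2\nabla f)$ is symmetric in $L^2(\nu)$, and $(\Delta+\lambda_1)(\varphi_1f)=\varphi_1Lf$.

Fix a smooth $\zeta_0:\R^d\to[0,1]$ that vanishes for $|x|\leq2$ and equals $1$ for $|x|\geq3$. The cutoff $\zeta(x,t)=\zeta_0((x-r(t))/\rho)$ satisfies, for a.e.\ $t$,
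\begin{equation}\label{cut}
\int(1-\zeta)\,d\nu\leq C\rho^d,\quad \int|\nabla\zeta|\,d\nu\leq C\rho^{d-1},\quad \int(|\zeta_t|+|L\zeta|)\,d\nu\leq C\sigma.
\end{equation}

\subsection{Proof of Theorem \ref{T1}.}

We prove a stronger statement, which will be used twice more.

\begin{proposition}\label{P1}
Let $y\geq0$ solve $y_t=\Delta y+(\lambda_1+\lambda)y-by^2+u\chi_{\omega(t)}$ with Dirichlet conditions, where $b\geq0$ and $y$ is bounded in each $Q_T$ if $b>0$. Assume that $\nu(\{y_0\geq\theta\varphi_1\})\geq3\alpha$ and $b\theta\|\varphi_1\|_\infty\leq\sigma$. If $\rho\leq\rho_\alpha$ and $\lambda\geq C_\alpha\Gamma$, then
\[ \int_\Omega\frac{y(t)}{y(t)+\theta\varphi_1}\,d\nu\geq\min\{\alpha+\sigma t,\,1-\alpha\},\qquad t\geq0. \]
\end{proposition}

The left-hand side is at most $\theta^{-1}\int y\varphi_1dx$. Hence Theorem \ref{T1} follows by applying the proposition to $e^{(\lambda_1+\lambda)t}y$, with $b=0$ and $\lambda=C_\alpha\Gamma$.

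\medskip\noindent{\bf Proof of Proposition \ref{P1}.} Let $z=y/(\theta\varphi_1)$ and $p=z/(1+z)\in[0,1)$. In the region $t>0$, $|x-r(t)|>\rho$, these functions are smooth up to $\partial\Omega$, by boundary regularity and Hopf's lemma for $\varphi_1$. There $z_t=Lz+\lambda z-b\theta\varphi_1z^2$, and so
\[ p_t-Lp=\frac{2|\nabla p|^2}{1-p}+\lambda p(1-p)-b\theta\varphi_1p^2. \]
As in the argument of Modica and Mortola \cite{MM}, the first term plus half of the second is at least $2\sqrt{\lambda p}\,|\nabla p|\geq\sqrt\lambda\,|\nabla(p^2)|$. With $\gamma=\min\{\sqrt\lambda,\lambda/2\}$ we get
\begin{equation}\label{mm}
p_t-Lp\geq\gamma\left(|\nabla(p^2)|+p(1-p)\right)-\sigma.
\end{equation}

Put $q=\zeta p$ and $F(t)=\int q\,d\nu$. This function is continuous for $t\geq0$ and locally Lipschitz for $t>0$. We have
\[ |\nabla(q^2)|\leq\zeta|\nabla(p^2)|+2|\nabla\zeta|,\qquad q(1-q)\leq\zeta p(1-p)+1-\zeta. \]
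Multiply (\ref{mm}) by $\zeta$ and integrate by parts. The weight $\varphi_1^2$ removes the boundary terms, and (\ref{cut}) gives
\begin{equation}\label{F}
F'\geq\gamma\left(J-C\rho^{d-1}\right)-C\sigma,\qquad J=\int\left(|\nabla(q^2)|+q(1-q)\right)d\nu.
\end{equation}

Suppose that $\alpha/2\leq F\leq1-\alpha/2$. Fix a smooth connected open set $\Omega'\Subset\Omega$ with $\nu(\Omega\setminus\Omega')\leq\alpha/4$. Let $\nu'$ be the normalized restriction of $\nu$ to $\Omega'$ and $\bar q=\int q\,d\nu'$. Both $\bar q$ and $1-\bar q$ are at least $\alpha/4$, and
\[ \bar q(1-\bar q)=\int q(1-q)\,d\nu'+\frac12\iint|q(x)-q(x')|^2\,d\nu'(x)\,d\nu'(x'). \]
Since $|q(x)-q(x')|^2\leq|q^2(x)-q^2(x')|$, the $L^1$ Poincar\'e inequality in $\Omega'$ bounds the right-hand side by a constant, depending on $\Omega$ and $\alpha$, times $J$. Thus $J\geq\kappa_\alpha>0$.

For $\rho_\alpha$ small and $C_\alpha$ large, (\ref{F}) now gives $F'\geq\sigma$ at a.e.\ time at which $\alpha/2\leq F\leq1-\alpha/2$. Moreover, $F(0)\geq3\alpha/2-C\rho^d\geq\alpha$. Hence $F(t)\geq\min\{\alpha+\sigma t,1-\alpha\}$, and $p\geq q$ finishes the proof.\fin

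\subsection{Proof of Theorem \ref{T3}-ii).}

For $k>0$ let $p=ky/(k+y)\leq\min\{y,k\}$. By hypothesis, we can choose $\psi\in C_c^\infty(\Omega)$ with $0\leq\psi\leq1$, and then $k$ large, so that $\eta=\int\psi\,(p(0)-\bar y_0)\,dx>0$. By concavity, $p_t\geq\Delta p$ outside the ball. Therefore
\[ \frac{d}{dt}\int\psi\zeta p\,dx\geq-k\int\left(|\psi\zeta_t|+|\Delta(\psi\zeta)|\right)dx,\qquad
\frac{d}{dt}\int\psi\bar y\,dx\leq\|\Delta\psi\|_2\|\bar y_0\|_2. \]
With a constant $C'$ depending only on $\Omega$ and the data, it follows that
\[ \int\psi\,(y(T)-\bar y(T))\,dx\geq\eta-C'\rho^d-C'(1+\beta)T. \]
If $C'\rho^d\leq\eta/2$, the equality $y(T)=\bar y(T)$ forces $(1+\beta)T\geq\eta/(2C')$.\fin

\section{Proof of Theorem \ref{T2} and Corollary \ref{C1}.}

The upper bound in i) is Theorem \ref{T1} with $y_0=\varphi_1$, $\theta=1$ and $\alpha=1/4$. We next construct the paths, then derive the lower bounds, and finally prove the upper bound in ii).

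\subsection{An auxiliary result.}

Given a path and a constant $m>0$, let $U(t)$ be the solution operator of $(S2)$ with $v=-m$. For $f\geq0$ we have $0\leq U(t)f\leq e^{t\Delta}f$, so the mass $\int U(t)f$ does not increase. If in addition $f$ is supported in $D(x,s)$, comparison with the Gaussian kernel gives
\begin{equation}\label{tail}
\int_{\Omega\setminus D(x,s+h)}U(t)f\,dx\leq2d\,e^{-h^2/(4\tau)}\int_\Omega f\,dx,\qquad0\leq t\leq\tau.
\end{equation}

\begin{proposition}\label{P2}
There is $C_0=C_0(d)\geq1$ with the following property. Let $s,\tau>0$ satisfy
\[ s\leq\rho/C_0\qquad\mbox{or}\qquad\beta\tau\geq C_0s^d. \]
Put $H=s^2/(16\tau)$. Put $N=1$ if $d\geq3$ or $s\leq\rho/C_0$, and $N=\log_2(2C_0s/\rho)$ otherwise. Then there are $m>0$ and an admissible path in $D(x_0,C_0s)$, with $r(0)=r(\tau)=x_0$, such that
\begin{equation}\label{leak}
\|U(\tau)f\|_1\leq P\|f\|_1,\qquad\|U(\tau)f\|_2\leq P^{1/2}\|f\|_2,\qquad P=C_0Ne^{-H/N^2},
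\end{equation}
for every $f$ supported in $D(x_0,s)$. If $s\leq\rho/C_0$, the path is constant and $m=H/\tau$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{P2}.} Let $C_1=2\sqrt d\,e^7$. We will take $C_0\geq C_1$. Let $n\geq0$ be the smallest integer with $2^{-n}s\leq\rho/C_1$. Define
\[ \delta_j=\begin{cases}2^{-j/4},&d\geq3,\\ 1/\max\{n,1\},&d=2,\end{cases}\qquad s_0=s,\qquad s_{j+1}=\frac{1+\delta_j}{2}\,s_j. \]
Since $\sum_{j<n}\delta_j\leq7$, we have $2^{-j}s\leq s_j\leq e^72^{-j}s$ for $j\leq n$.

We define the {\em tour of level $j$ about a point $x$}, of duration $\tau_j$, by descending induction. At level $n$, the ball rests at $x$ for a time $\tau_n$. At level $j<n$, it takes in turn the $2^d$ points $x_\xi=x+s_j\xi/2$, $\xi\in\{-1,1\}^d$. For each of them, it goes to $x_\xi$ at speed $c$, performs the tour of level $j+1$ about $x_\xi$, and returns to $x$. Thus $\tau_j=2^d(\tau_{j+1}+\sqrt d\,s_j/c)$.

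If $n\geq1$, then $2^n<2C_1s/\rho$, and the second alternative of the hypothesis holds. For $C_0$ large, the total travel time is then
\[ \tau_0-2^{dn}\tau_n=\sum_{j<n}2^{d(j+1)}\frac{\sqrt d\,s_j}{c}\leq2^dC_1\frac sc\,2^{(d-1)n}\leq\frac{C_0s^d}{2\beta}\leq\frac\tau2. \]
So in all cases we can choose $\tau_n>0$ such that $\tau_0=\tau$, and then $\tau_j\leq2^{-dj}\tau$. Our path is the tour of level $0$ about $x_0$, which stays in $D(x_0,e^7s)$. We take $m=H/\tau_n$.

Let $P_j$ be the supremum of the fraction of mass that survives a tour of level $j$ about $x$, over all $x$ and all nonnegative data supported in $D(x,s_j)$. At level $n$, the cube $D(x,2s_n)$ lies in $\overline B(x,\rho)$. We write the equation as $w_t=\Delta w-mw+m\chi_{\Omega\setminus\omega}w$. Duhamel's formula and (\ref{tail}) give
\[ P_n\leq e^{-H}+2d\,e^{-s_n^2/(4\tau_n)}. \]

At level $j<n$, split the datum into nonnegative pieces supported in the cubes $D(x_\xi,s_j/2)$, and follow each piece separately. When the tour about $x_\xi$ begins, the mass of the corresponding piece outside $D(x_\xi,s_{j+1})$ is bounded by (\ref{tail}) with $h=\delta_js_j/2$. Of the mass inside, that tour leaves at most the fraction $P_{j+1}$. Hence
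\[ P_j\leq P_{j+1}+2d\,e^{-\delta_j^2s_j^2/(16\tau_j)}. \]
Since $s_j^2/(16\tau_j)\geq2^{(d-2)j}H$, we obtain
\[ P_0\leq e^{-H}+2d\sum_{j=0}^n\exp\left(-\delta_j^2\,2^{(d-2)j}H\right). \]

For $d\geq3$ we have $\delta_j^22^{(d-2)j}\geq2^{j/2}$, so $P_0\leq C_0e^{-H}$ when $H\geq1$. When $H<1$ this follows from $P_0\leq1$. For $d=2$ we have $\max\{n,1\}\leq N$, so $P_0\leq9Ne^{-H/N^2}$. This proves the $L^1$ bound. The $L^2$ bound follows from $(U(\tau)f)^2\leq U(\tau)(f^2)$, which is the Cauchy--Schwarz inequality combined with $U(\tau)1\leq1$.\fin

\subsection{Proof of the lower bounds and of Corollary \ref{C1}.}

\subsubsection{Step 1. High speeds.}

Fix $s\geq1$ with $\Omega\subset D(x_0,s)$, and take $\tau=C_0s^d/\beta$ in Proposition \ref{P2}. Then $H=\kappa\beta$ and $N\leq C\ell$. So there is $\beta_1=\beta_1(\Omega)\geq1$ such that $P\leq e^{-\kappa\beta/\ell^2}$ whenever $\beta\geq\beta_1\ell^3$. Repeating the path periodically, we get, for some $\kappa_0=\kappa_0(\Omega)>0$,
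\begin{equation}\label{fast}
\|U(t)\|_{L^2\to L^2}\leq e^{-\kappa_0\beta^2t/\ell^2},\qquad t=\tau,2\tau,\ldots
\end{equation}
The $L^2$ norm does not increase between these times. We enlarge $\beta_1$ so that $\kappa_0\beta_1^2\geq2\lambda_1$. This gives the lower bound in ii). It also gives the one in i) for $\beta\geq\beta_1$, since then $\Gamma\leq3\beta^2$.

\subsubsection{Step 2. The case $d\geq3$, $\beta\leq\beta_1$.}

Here the ball imitates a static trap of larger size. Fix $H\geq1$, depending only on $\Omega$, with $C_0e^{\lambda_1-H}\max_\Omega\varphi_1\leq\frac12\min_{D_*}\varphi_1$. Let
\[ s=\min\left\{s_*,\ \max\left\{\frac{\rho}{C_0},\Big(\frac{\beta}{16HC_0}\Big)^{1/(d-2)}\right\}\right\},\qquad\tau=\frac{s^2}{16H},\qquad D=D(x_0,s). \]
Then Proposition \ref{P2} applies, and $s^{d-2}\geq\kappa\Gamma$.

Put $\tilde Uf=e^{\lambda_1\tau}\varphi_1^{-1}U(\tau)(\varphi_1f)$. This positive operator is dominated by $e^{\tau L}$, which preserves constants and $\nu$-integrals. By the choice of $H$, it at least halves the $\nu$-integral of a nonnegative function supported in $D$.

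Let $f\geq0$, $g=e^{\tau L}f$ and $E=\|f\|_\nu^2-\|\tilde Uf\|_\nu^2$, with norms in $L^2(\nu)$. From $(\tilde Uf)^2\leq\tilde U(f^2)$ and $0\leq\tilde Uf\leq g$ we get
\[ E\geq\frac12\int_Df^2d\nu,\qquad E\geq\|f\|_\nu^2-\|g\|_\nu^2. \]
For $a\geq0$, both $(1-e^{-a})^2$ and $2ae^{-2a}$ are at most $1-e^{-2a}$. So the spectral theorem and the last two inequalities yield
\begin{equation}\label{def}
\|f-g\|_\nu^2\leq E,\qquad2\tau\|\nabla g\|_\nu^2\leq E,\qquad\int_Dg^2d\nu\leq6E.
\end{equation}

Let $\bar g=\int g\,d\nu$. Since $\lambda_1$ is simple, $\|g-\bar g\|_\nu\leq C\|\nabla g\|_\nu$. H\"older's inequality and the embedding $H^1(D_*)\subset L^{2d/(d-2)}(D_*)$ then give $\int_D|g-\bar g|^2d\nu\leq Cs^2\|\nabla g\|_\nu^2$. As $\nu(D)\geq\kappa s^d$, it follows that
\[ s^d\|g\|_\nu^2=s^d\bar g^2+s^d\|g-\bar g\|_\nu^2\leq C\int_Dg^2d\nu+Cs^2\|\nabla g\|_\nu^2\leq CE. \]
By (\ref{def}), $E\geq\kappa s^d\|f\|_\nu^2$. Hence $\|U(\tau)\|_{L^2\to L^2}\leq e^{-\lambda_1\tau-\kappa s^d}$. Periodic repetition gives $\Lambda-\lambda_1\geq\kappa s^d/\tau\geq\kappa\Gamma$.\fin

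\subsubsection{Proof of Corollary \ref{C1}.}

With the path and control just constructed, comparison gives $0\leq y(t)\leq e^{at}U(t)y_0$. This proves the first assertion. The second is Proposition \ref{P1} with $b=1$, $\lambda=a-\lambda_1$, $\alpha=1/4$ and $\theta$ sufficiently small.\fin

\subsection{Proof of the upper bound for $d=2$.}

In the plane, the isoperimetric inequality gives an obstruction of the same order at every scale, and these obstructions can be added. A related phenomenon occurs in the optimal numbering of a square array \cite{MD}. The precise statement is the following, whose proof we postpone to the next subsection.

\begin{proposition}\label{P3}
Let $M\geq1$, $n\geq2$, $T\geq n^2$, and let $r:[0,T]\to\R^2$ be $1$-Lipschitz. Let $f$ be Lipschitz and compactly supported on $\R^2\times[0,T]$, and put $g=|\nabla f|\chi_{\{|\nabla f|>1/n\}}$. If
\begin{equation}\label{hj}
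f_t+M^{-1}g^2\leq M\chi_{B(r(t),3)}\quad\mbox{a.e.},
\end{equation}
then $\int_{\R^2}(f(T)-f(0))\,dx\leq C_MT/\log^2n$, where $C_M$ depends only on $M$.
\end{proposition}

Let $y\geq0$ solve $(S1)$, with $\rho$ small and $\beta=c\rho\geq\rho^{-2}\ell^2$. Fix a smooth $\eta:\R^2\to[0,1]$ supported in $D_*$, with $\eta_0=\int\eta\,dx>0$, and fix $C_\eta\geq\max\{1,\|\nabla\eta\|_\infty\}$.

\subsubsection{Step 1.}

We claim that there is $\epsilon_0=\epsilon_0(\Omega)>0$ such that, for $T=\epsilon_0\ell^2/\beta$, all $t_1\geq1/\beta$ and all $\theta>0$,
\begin{equation}\label{claim}
|D_*\cap\{y(t_1)<\theta\}|\leq\frac{\eta_0}4\ \Longrightarrow\ |D_*\cap\{y(t_1+T)\geq\theta e^{-C\beta}\}|\geq\frac{\eta_0}4.
\end{equation}

If $x\in D_*$, $t\geq t_1$ and $|x-r(t)|\geq2\rho$, the control does not act in $B(x,\rho/2)\times(t-\rho/(2c),t]$. At such points, Theorem \ref{T4}-i) gives $S_t+\frac12|\nabla S|^2\leq C_2c/\rho$ for $S=-\log(y/\theta)$, wherever $y>0$. Define
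\[ w=\min\left\{1,\ \beta^{-1}\left(S-C_2c\,(t-t_1)/\rho\right)^+\right\}, \]
with $w=1$ where $y=0$. In the same region, $w$ is locally Lipschitz and $w_t+\frac\beta2|\nabla w|^2\leq0$ a.e.

Let $f=\eta\zeta w$. Where $|\nabla f|>2C_\eta$, we have $|\nabla f|\leq2(\eta\zeta|\nabla w|+|\nabla\zeta|)$. Consequently,
\[ f_t+\frac{\beta}{16}|\nabla f|^2\chi_{\{|\nabla f|>2C_\eta\}}\leq|\zeta_t|+\frac\beta2|\nabla\zeta|^2\leq\frac{Cc}{\rho}\chi_{B(r(t),3\rho)}. \]
Taking $\rho$ as the unit of length and $\rho/c$ as the unit of time, we obtain (\ref{hj}) with $n=1/(2C_\eta\rho)$ and an absolute constant $M$. The rescaled duration is $\beta T/\rho^2$, which is at least $n^2$ once $\beta T\geq1$. In that case Proposition \ref{P3} reads, in the original variables,
\[ \int(f(t_1+T)-f(t_1))\,dx\leq C\beta T/\ell^2=C\epsilon_0. \]
We choose $\epsilon_0$ with $C\epsilon_0\leq\eta_0/4$, and then $\rho_0$ so small that $\beta T\geq1$.

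The hypothesis of (\ref{claim}) gives $\int f(t_1)\leq\eta_0/4$. Hence $\int\eta\,w(t_1+T)\leq\eta_0/2+C\rho^2\leq3\eta_0/4$. So $w(t_1+T)<1$ on a subset of $D_*$ of measure at least $\eta_0/4$. On this set $S\leq\beta+C_2\epsilon_0\ell^2\rho^{-2}\leq C\beta$, which proves the claim.

\subsubsection{Step 2.}

Let $\varphi_*=\min_{D_*}\varphi_1$ and $\alpha=\varphi_*^2\eta_0/12\leq1/12$. Suppose that $\nu(\{y(t)\geq\theta\varphi_1\})\geq3\alpha$. We apply Proposition \ref{P1} from time $t$ on, as in the proof of Theorem \ref{T1}. Since $\sigma\geq\beta$ and $\Gamma\leq3\beta^2$, at time $t_1=t+1/\beta$ it gives
\[ \nu(\{y(t_1)<\theta e^{-C\beta}\varphi_1\})\leq2\alpha. \]
So (\ref{claim}) applies with the level $\theta e^{-C\beta}\varphi_*$, and
\[ \nu(\{y(t_1+T)\geq\theta e^{-C'\beta}\varphi_1\})\geq\varphi_*^2\eta_0/4=3\alpha, \]
with $C'=C'(\Omega)$. Starting from $y_0=\varphi_1$ and iterating, we find $\|y\|_2\geq\sqrt{3\alpha}\,e^{-C'\beta k}$ at each time $k(T+1/\beta)$. Thus $\Lambda\leq C'\beta/T=C\beta^2/\ell^2$.\fin

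\subsection{Proof of Proposition \ref{P3}.}

In this proof, constants depend only on $M$. We may assume that $R=\int(f(T)-f(0))\,dx\geq0$. Integrating (\ref{hj}) then gives
\begin{equation}\label{en}
\int_{\R^2}(f_t)^+dx\leq C\ \mbox{ for a.e. }t,\qquad\int_0^T\!\!\int_{\R^2}g^2\,dx\,dt\leq CT.
\end{equation}
Extend $f$ by $f(0)$ for $t<0$ and by $f(T)$ for $t>T$. For an interval $I$, let $\Sigma_I$ be the union of the balls $B(r(t),3)$ with $t\in I\cap[0,T]$. Then $|\Sigma_I|\leq C|I|$ if $|I|\geq1$, and $f(x,\cdot)$ is nonincreasing on $I$ for a.e.\ $x\notin\Sigma_I$. Set
\[ V(\tau)=\frac1\tau\int_\R\int_{\R^2}\left(f(x,t+\tau)-f(x,t)\right)^+dx\,dt. \]
The same integral with the negative part equals $V(\tau)-R$. In particular $R\leq V(\tau)$. We will compare $V(8^k)$ with $V(2^k)$ for integers $k\geq1$ such that $8^k\leq n$.

\subsubsection{Step 1. A decomposition of the increments.}

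Let $I_0=[a_0,b_0]\subset[0,T]$ have length $8^k$. We attach a Lipschitz function $W(t)$ of $x$ to each endpoint $t$ of a dyadic subinterval of $I_0$ of length at least $4^k$. First, $W(a_0)=f(a_0)$ and $W(b_0)=\max\{f(a_0),f(b_0)\}$. Then, at the midpoint $t_I$ of a dyadic interval $I=[a,b]$,
\[ W(t_I)=\min\{\max\{f(t_I),W(a)\},W(b)\}. \]
For $I=[a,b]$ define
\[ \psi_I=W(b)-W(a)\geq0,\quad E_I=\{\psi_I>0\},\quad G_I=\int_{E_I}\left(|\nabla W(a)|+|\nabla W(b)|\right)dx. \]
By induction, $f(a)\leq W(a)<W(b)\leq f(b)$ on $E_I$. So $E_I\subset\Sigma_I$ up to a null set, and $|E_I|\leq C|I|$.

Let $I',I''$ be the halves of $I$, and $Z_I=\{W(a)<f(t_I)<W(b)\}$. Then $E_{I'}\cup E_{I''}=E_I$ and $E_{I'}\cap E_{I''}=Z_I$. The gradients of two Lipschitz functions agree a.e.\ where the functions agree. Therefore
\begin{equation}\label{split}
|E_{I'}|+|E_{I''}|=|E_I|+|Z_I|,\qquad G_{I'}+G_{I''}=G_I+2\int_{Z_I}|\nabla f(t_I)|\,dx.
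\end{equation}
The first identity telescopes to
\begin{equation}\label{over}
|E_{I_0}|+\sum_{|I|>4^k}|Z_I|=\sum_{|I|=4^k}|E_I|\leq C8^k.
\end{equation}

The planar Sobolev inequality gives $\int\psi_I\leq|E_I|^{1/2}\|\psi_I\|_2\leq C|I|^{1/2}G_I$. We add this over the intervals of length $2^j$ and use the second identity in (\ref{split}):
\[ \int\psi_{I_0}\,dx\leq C2^{j/2}\Big(G_{I_0}+\sum_{|I|>2^j}\int_{Z_I}|\nabla f(t_I)|\,dx\Big). \]
Summing over the $k$ values $2k\leq j<3k$, we obtain
\begin{equation}\label{sum}
\begin{split}
k\int(f(b_0)-f(a_0))^+dx\leq{}&C|I_0|^{1/2}\int_{E_{I_0}}\left(|\nabla f(a_0)|+|\nabla f(b_0)|\right)dx\\
&+C\sum_{|I|>4^k}|I|^{1/2}\int_{Z_I}|\nabla f(t_I)|\,dx.
\end{split}
\end{equation}

\subsubsection{Step 2. Averaging in time.}

Let $\epsilon\geq1/k$ and $g_j=g\chi_{\{g>\epsilon2^{-j/2}\}}$. For $j\leq3k$ we have $\epsilon2^{-j/2}\geq8^{-k}\geq1/n$, and so $|\nabla f|\leq\epsilon2^{-j/2}+g_j$. We use this in the terms of (\ref{sum}) with $|I|=2^j$. By (\ref{over}), the constants $\epsilon2^{-j/2}$ contribute at most $C\epsilon8^k$ in total.

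Now integrate over $a_0\in[0,T-8^k]$ and divide by $8^k$. There are $8^k2^{-j}$ intervals of length $2^j$. By (\ref{en}), the omitted values of $a_0$ contribute at most $C8^k$ to $V(8^k)$. Hence
\begin{equation}\label{av}
\begin{split}
kV(8^k)&\leq Ck8^k+C\epsilon T+C\int_0^T\!\!\int\sum_{j=2k+1}^{3k}2^{-j/2}g_j\,dx\,dt\\
&\leq Ck8^k+C\epsilon T+C\int_0^T\!\!\int\min\left\{g^2/\epsilon,\ 2^{-k}g\right\}dx\,dt,
\end{split}
\end{equation}
where we have summed a geometric series.

Let $\mathcal N=\{(x,t):0\leq t\leq T,\ x\in\Sigma_{[t-2^k,t+2^k]}\}$, a set of measure at most $C2^kT$. The Cauchy--Schwarz inequality and (\ref{en}) give
\[ \iint_{\mathcal N}2^{-k}g\,dx\,dt\leq C2^{-k/2}T. \]
For a.e.\ $(x,t)$ in the complement $\mathcal N^c$ of $\mathcal N$ in $\R^2\times[0,T]$, the function $f(x,\cdot)$ is nonincreasing on every interval of length $2^k$ that contains $t$. So (\ref{hj}) and Fubini's theorem give
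\[ \frac1M\iint_{\mathcal N^c}g^2\leq\iint_{\mathcal N^c}(-f_t)\leq2^{-k}\int_\R\int_{\R^2}\left(f(t)-f(t+2^k)\right)^+=V(2^k)-R. \]
Finally, $k8^k\leq k8^{-k}T\leq C2^{-k/2}T$, because $T\geq n^2$. Thus (\ref{av}) becomes
\[ kV(8^k)\leq C_3\left(\epsilon T+\epsilon^{-1}V(2^k)+2^{-k/2}T\right),\qquad C_3\geq1. \]

\subsubsection{Step 3. Iteration.}

Let $X_k=k^2V(2^k)/T$ and take $\epsilon=18C_3/k$. The last inequality gives $X_{3k}\leq\frac12X_k+C$ whenever $2^{3k}\leq n$. By (\ref{en}), $X_1\leq C$. So $X_k\leq C$ for all $k=3^i$ with $2^k\leq n$. The largest such $k$ exceeds $\frac13\log_2n$, and for it $R\leq V(2^k)\leq CT/k^2$.\fin

\section{Proof of Theorem \ref{T3}-i).}

Let $T_*=\ell^2/\beta$. We will bring $y$ exponentially close to $\bar y$ by damping, and then remove the remainder exactly. The difficulty is to remove it at a cost that does not deteriorate as $\rho\to0$.

\subsection{An auxiliary result.}

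\begin{proposition}\label{P4}
There are $\rho_0,C_4>0$, depending only on $\Omega$, with the following property. For $\rho\leq\rho_0$, $\beta\geq\ell$ and $z_0\in L^\infty(\Omega)$ of any sign, there are a bounded control $u$ and an admissible path, with $r(0)=x_0$ and $\omega(t)\subset D_*$, such that the solution $z$ of $(S1)$ starting from $z_0$ satisfies
\[ z(2T_*)=0,\qquad\|z\|_{L^\infty(Q_{2T_*})}\leq e^{C_4\beta}\|z_0\|_\infty. \]
\end{proposition}

\noindent{\bf Proof of Proposition \ref{P4}.} We follow the iteration of Lebeau and Robbiano \cite{LR}. At each stage, a tour imitates an impulse supported in a cube, which may be much larger than the ball.

For a large constant $A=A(\Omega)$ and $j\geq0$, put
\[ T_j=2^{-j}T_*,\qquad\mu_j=A4^j\beta/\ell,\qquad h_j=\mu_j^2T_j=A^28^j\beta, \]
\[ a_j=\begin{cases}A^{-2}8^{-j},&d\geq3,\\ \rho/C_0,&d=2,\end{cases}\qquad\vartheta_j=\frac{C_0a_j^2}{h_j}. \]
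For $d\geq3$ we have $\beta\vartheta_j=C_0a_j^3\geq C_0a_j^d$. So in every dimension Proposition \ref{P2} applies with $s=a_j$, $\tau=\vartheta_j$, $N=1$ and $H=h_j/(16C_0)$. Call $m_j$ its damping constant. If $A$ is large and $\rho_0$ is small, then $\vartheta_j\leq T_j$, $a_j\leq s_*$, and $\omega(t)\subset D_*$ along all these paths. Moreover,
\begin{equation}\label{mu}
\mu_j\log(1/a_j)\leq C\,\frac{\log A}{A}\,h_j.
\end{equation}

Let $t_j=\sum_{i<j}T_i$, and suppose that $z_j=z(t_j)$ has been constructed. By Theorem \ref{T4}-iii), the operator $\Pi_{\mu_j}\chi_{D(x_0,a_j)}$ is positive definite on the range of $\Pi_{\mu_j}$, and its inverse there has norm at most $a_j^{-C\mu_j}$. Let $\phi_j$ be the image of $\Pi_{\mu_j}z_j$ under this inverse, and $g_j=\chi_{D(x_0,a_j)}\phi_j$. The $L^2$--$L^\infty$ bound for the heat semigroup at time $\mu_j^{-2}$ gives $\|\phi_j\|_\infty\leq C\mu_j^{d/2}\|\phi_j\|_2$. Let $b=1/(64C_0)$. By (\ref{mu}), for $A$ large,
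\begin{equation}\label{imp}
\Pi_{\mu_j}(z_j-g_j)=0,\qquad\|g_j\|_2+\|g_j\|_\infty\leq e^{bh_j/16}\|z_j\|_2.
\end{equation}

On $[t_j,t_{j+1}]$, let $w_j$ solve $(S2)$ with $w_j(t_j)=g_j$, as follows. For a time $\vartheta_j$ we use the path of Proposition \ref{P2} and $v=-m_j$. Afterwards the ball rests at $x_0$ and $v=0$. Then
\[ z(t)=e^{(t-t_j)\Delta}(z_j-g_j)+w_j(t) \]
solves $(S1)$ with $u=vw_j$ and $z(t_j)=z_j$. By (\ref{leak}) and (\ref{imp}),
\[ \|z_{j+1}\|_2\leq e^{-h_j}\|z_j-g_j\|_2+C_0^{1/2}e^{-2bh_j}\|g_j\|_2\leq e^{-bh_j}\|z_j\|_2, \]
provided that $A$ is large, since $h_j\geq A^2$. We now fix $A$. As $h_{j-1}=h_j/8$, we obtain
\[ \|g_0\|_\infty\leq e^{h_0}\|z_0\|_2,\qquad\|g_j\|_\infty\leq e^{-bh_j/16}\|z_0\|_2\quad(j\geq1). \]

By the maximum principle, $\|z(t)\|_\infty\leq\|z_j\|_\infty+2\|g_j\|_\infty$ and $|u|\leq m_j\|g_j\|_\infty$ on $[t_j,t_{j+1}]$. Summing the first inequality gives the bound on $z$. For all large $j$ we have $a_j\leq\rho/C_0$, so $m_j=h_j/(16C_0\vartheta_j)$ grows only geometrically. Thus $u$ is bounded, and $z$ is continuous in $L^2(\Omega)$ up to $\lim t_j=2T_*$. Hence $z(2T_*)=\lim z_j=0$.\fin

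\subsection{End of the proof.}

We construct a solution $y$ of $(S1)$ in four stages, and check that $v=u/y$ is bounded on $\omega(t)$. By uniqueness, $y$ is then the corresponding solution of $(S2)$. Every stage starts with the ball at $x_0$. Put $z=y-\bar y$ and assume that $\beta_0\geq\beta_1$.

First, take $u=0$ for a time $T_*$. By the strong maximum principle and Hopf's lemma, $y(T_*)\geq\delta\bar y(T_*)$ for some $\delta\in(0,1)$.

Second, use the periodic path and the constant $m$ of (\ref{fast}), with the feedback $u=-m(y-\bar y)$. Then $z$ solves $(S2)$ with $v=-m$. The period is at most $CT_*$. We run a whole number of periods, of total length between $K_1T_*$ and $(K_1+C)T_*$, where $K_1$ is chosen below. At the end of this stage,
\[ \|z\|_2\leq e^{-\kappa_0K_1\beta}\|y_0-\bar y_0\|_2. \]
During it, $\xi=y-\delta\bar y$ satisfies
\[ \xi_t-\Delta\xi+m\chi_{\omega(t)}\xi=m(1-\delta)\chi_{\omega(t)}\bar y\geq0. \]
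Hence $y\geq\delta\bar y>0$, and $u/y=-m(1-\bar y/y)$ is bounded.

Third, take $u=0$ for a time $T_*\geq1/\beta$. At its end, $\|z\|_\infty$ is at most $\beta^{d/4}$ times the previous $L^2$ norm.

Fourth, apply Proposition \ref{P4} to $z$. It gives $y=\bar y$ at a total time not exceeding $KT_*$, where $K=K_1+C+4$. During this stage,
\[ |z|\leq\beta^{d/4}e^{(C_4-\kappa_0K_1)\beta}\|y_0-\bar y_0\|_2. \]
On the other hand, Theorem \ref{T4}-ii) gives, with $C_5=C_5(\Omega)$,
\[ \bar y\geq\kappa\,e^{-C_5\beta}\int_\Omega\bar y_0\varphi_1\,dx\qquad\mbox{in }D_*\times[T_*,1]. \]
We choose $K_1=(C_4+C_5+1)/\kappa_0$, so that $K$ depends only on $\Omega$. If $\beta_0$ is large, depending on the data, then $KT_*\leq1$ and $|z|\leq\bar y/2$ in $D_*$ throughout the fourth stage. So $y$ has a positive lower bound on $\omega(t)\subset D_*$, and $u/y$ is bounded.

From then on we take $v=0$, and $y(T)=\bar y(T)$ for every $T\geq K\ell^2/\beta$.\fin

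\end{document}
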